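# The Price of Low-Rank Updates: Tight Oracle Complexity in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as LDAdam and GaLore change an $n\times m$ weight matrix, $n\le m$, by a matrix of rank at most $r$ per step. We determine the worst-case cost of this restriction for arbitrary randomized algorithms that see full gradients and have unlimited memory. Let $L$ be the smoothness, $\Delta$ the initial gap, $\sigma^2$ the noise variance and $\kappa=L/\mu$ the condition number. The optimal number of gradient evaluations is $\Theta\big(\frac nr\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{\epsilon^4}\big)$ for non-convex losses, and $\Theta\big(\frac nr\kappa\log\frac\Delta\epsilon+\frac{\kappa\sigma^2}{\mu\epsilon}\big)$ under the Polyak-Łojasiewicz condition with $\epsilon\le\Delta/400$. These results require $L\Delta/\epsilon^2$, respectively $\kappa$, to lie between an absolute constant and $nm$ divided by a logarithm. For strongly convex quadratics with exact gradients, large enough $\kappa$ and $nm$, and relative error $\epsilon\le1/2$, the answer is $\Theta\big(\min\{\frac nr\sqrt\kappa\log\frac1\epsilon,\,nm\}\big)$. The lower bounds extend to sparse updates and to updates decoded from a limited number of bits.

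## 1 Introduction

Low-rank updates are a common way to reduce the cost of training large models. GaLore (Zhao et al., 2024) projects gradients onto a subspace that it refreshes periodically. LDAdam (Robert et al., 2025) changes the subspace at every step and keeps the discarded part in a full-size error buffer. In experiments, LDAdam is competitive with Adam at very small ranks. Its convergence bounds, however, lose a factor $n/r$ on non-convex losses and $(n/r)^2$ under the Polyak-Łojasiewicz (PL) condition.

We ask how much of this loss is forced by the rank. A method like LDAdam reads the whole gradient and can store it, so one cannot argue that it lacks information. The restriction is only that gradients are evaluated at the current weights, which move by rank $r$ at a time. A better subspace rule or error correction might conceivably remove the loss altogether.

**Contributions.** We show that, in high dimension, the rank multiplies the noise-free complexity by $\Theta(n/r)$ and leaves the noise term unchanged. Theorems 1 and 2 prove this for smooth non-convex and PL losses, when $L\Delta/\epsilon^2$ or $\kappa$ is at most about $nm$. Theorem 3 treats noise-free quadratics up to the point where the whole Hessian can be learned. The bounds match up to absolute constants, and the algorithm need not follow gradient directions.

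The upper bounds are elementary, and the contribution is the lower bounds. They use three ideas.

1. The points reachable in a small multiple of $n/r$ steps have few sign patterns. They therefore stay at a constant angle from a fresh random direction, however adaptively the steps are chosen.
2. We build a smooth loss that reveals its next descent direction only close to the span of the earlier ones. It is an exact quadratic both far away and near its minimizer, so copies can be nested to any depth.
3. On a random quadratic, the unexplored part of the Hessian is well conditioned along every reachable direction. A whole window of steps then gains no more than a constant number of accelerated iterations.

In summary, within these regimes no low-rank method improves by more than a constant factor on running an optimal full-rank method and writing each of its steps $r$ rows at a time.

## 2 Related work

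**Low-Rank Optimization and Error Feedback.** He et al. (2025) showed that GaLore can fail to converge, and analyzed random projections. Chen et al. (2025) analyzed greedy projections with error feedback. For any contractive compressor, Stich and Karimireddy (2020) showed that error feedback confines the effect of compression to the noise-free term. For the truncated SVD and for Top-$s$ sparsification, Theorem 1 matches their non-convex rate.

**Lower Bounds under Compression.** The closest earlier results are those of Huang et al. (2022) and Islamov et al. (2025). They restrict the algorithm to coordinates it has already discovered, and choose the worst compressor in a class. This leaves open whether a particular greedy compressor does better. We let the algorithm choose each update freely within its format. Mayekar and Tyagi (2020) prove convex lower bounds when each gradient is quantized separately, whereas we allow an encoder with unlimited memory.

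**Lower Bounds without Compression.** Randomly rotated chains for stationary points are due to Carmon et al. (2020). We borrow from Arjevani et al. (2023) the idea of isolating the first unfinished link and revealing it with small probability. Our distance gate is related in purpose to the wall function of Bubeck et al. (2019). Yue et al. (2023) proved the $\kappa\log(1/\epsilon)$ bound under the PL condition. Stochastic and finite-sum versions appear in Masiha et al. (2026) and Peng et al. (2026).

**Matrix-Vector Complexity.** We use the observation of Braverman et al. (2020) that a Wishart matrix leaves a Wishart Schur complement after adaptive queries. Dereziński et al. (2026) and Shamir (2026) obtain the sharp dependence on conditioning and accuracy for unrestricted randomized solvers. Meyer et al. (2025) study Kronecker-structured queries for trace and norm estimation, under a conditioning assumption on the queries.

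**LDAdam Comparison.** Robert et al. (2025) prove upper bounds for one algorithm, and also assume uniformly bounded stochastic gradients. We keep their smoothness, variance and PL assumptions and drop the boundedness, which our hard instances do not satisfy. LDAdam belongs to our class of algorithms for every choice of its hyperparameters.

## 3 The Low-Rank Update Model

### 3.1 The Need for a New Hard Instance

Let $d=nm$, and identify $\mathbb R^{n\times m}$ with $\mathbb R^d$ under the Frobenius norm. An *algorithm* starts at $x_0=0$ and receives one oracle answer at each iterate. The iterate $x_t$ is any measurable function of a random seed and the earlier answers. A *rank-$r$ algorithm*, $1\le r\le n$, satisfies $\operatorname{rank}(x_{t+1}-x_t)\le r$.

The usual hard instances reveal one direction per query. If these directions are coordinates, a rank-one step can follow each of them. A random rotation does not immediately help, because a rank-one matrix of norm about $\sqrt n$ can have unit inner product with any given unit direction. The loss must make such overshooting uninformative without acquiring new stationary points.

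### 3.2 Thin Sets and Write Time

**Definition 1.** A set $\mathcal K\subset\mathbb R^d$ is *thin* if, for any $d$ affine functions $\ell_1,\dots,\ell_d$, the vector $(\operatorname{sign}\ell_i(x))_{i\le d}$ takes at most $e^{d/2000}$ values on $\mathcal K$.

**Definition 2.** An algorithm has *write time* $\tau\in\{1,\dots,d\}$ if, for every $t$, the seed and the answers at $x_0,\dots,x_{t-1}$ determine a thin set that contains $\operatorname{span}(x_t,\dots,x_{t+\tau-1})$, whatever the answers are.

**Proposition 1.** Let $\alpha=10^{-5}$ and $d\ge2/\alpha$. Let $W_t$ be the span of the last $\lfloor\alpha d/2\rfloor$ iterates up to $x_t$.

- (a) If $x_{t+1}$ always lies in $W_t$ plus a matrix of rank at most $r$, the algorithm has write time $1+\lfloor\alpha n/(4r)\rfloor$.
- (b) If $x_{t+1}$ always lies in $W_t$ plus an $s$-sparse vector, it has write time $1+\lfloor\alpha d/(2s)\rfloor$.
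- (c) Suppose each answer is followed by a $b$-bit message that depends arbitrarily on the history, and each iterate is a function of the seed and the earlier messages. Then the algorithm has write time $1+\lfloor\alpha d/(2b)\rfloor$.

The subspace $W_t$ lets the algorithm use weight decay and momentum on the weights for free.

### 3.3 A Matching Algorithm

**Algorithm 1 (Accumulate, then write).** Set $\theta_0=0$. For $k=0,1,\dots$:

1. Keep the weights at $\theta_k$ and average $B_k$ stochastic gradients into $\bar g_k$.
2. Move to $\theta_{k+1}=\theta_k-\bar g_k/L$ by changing $r$ rows per step.

Iteration $k$ takes at most $B_k+\lceil n/r\rceil$ steps.

## 4 Complexity Guarantees for Low-Rank Updates

**Analytical Overview.** For a class of problems and an accuracy target, let $\mathcal T_r$ be the least $T$ such that some rank-$r$ algorithm meets the target at $x_T$ with probability at least $2/3$ on every instance. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. All proofs are in Appendix A.

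**Complexity for General Smooth Non-convex Functions.**

**Assumption 1 (Smoothness and initial gap).** The gradient of $f$ is $L$-Lipschitz, and $f(0)-f^*\le\Delta$, where $f^*=\inf f$.

**Assumption 2 (Stochastic gradients).** Given the past, the answer $g_t$ at $x_t$ satisfies $\mathbb E g_t=\nabla f(x_t)$ and $\mathbb E\|g_t-\nabla f(x_t)\|^2\le\sigma^2$.

**Theorem 1 (Non-convex complexity).** *Suppose $C\le L\Delta/\epsilon^2\le d/\log(d+\sigma^2/\epsilon^2)$. For every algorithm with write time $\tau$, there is an instance satisfying Assumptions 1 and 2 on which, with probability at least $3/4$, each of the first*
$$c\,\frac{L\Delta}{\epsilon^2}\Big(\tau+\frac{\sigma^2}{\epsilon^2}\Big)$$
*iterates has $\|\nabla f(x_t)\|>\epsilon$. For the target $\|\nabla f\|\le\epsilon$,*
$$\mathcal T_r=\Theta\Big(\frac nr\,\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{\epsilon^4}\Big).$$

**Discussion.** In this regime, the best squared gradient norm after $T$ steps has order $\frac nr\frac{L\Delta}T+\sqrt{L\Delta\sigma^2/T}$. The factor $n/r$ can be avoided in front of $1/\sqrt T$, where it appears in the LDAdam bound. It cannot be avoided in front of $1/T$.

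**Complexity under the PL Condition.**

**Assumption 3 (PL condition).** For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$. We write $\kappa=L/\mu$.

**Theorem 2 (PL complexity).** *Suppose $\epsilon\le\Delta/400$ and $C\le\kappa\le d/\log(d+\sigma^2/(\mu\epsilon))$. For every algorithm with write time $\tau$, there is an instance satisfying Assumptions 1–3 on which, with probability at least $3/4$, each of the first*
$$c\,\kappa\Big(\tau\log\frac\Delta\epsilon+\frac{\sigma^2}{\mu\epsilon}\Big)$$
*iterates has $f(x_t)-f^*>\epsilon$. For the target $f-f^*\le\epsilon$,*
$$\mathcal T_r=\Theta\Big(\frac nr\,\kappa\log\frac\Delta\epsilon+\frac{\kappa\sigma^2}{\mu\epsilon}\Big).$$

**Discussion.** When $\sigma=0$, the dimension requirement does not involve $\epsilon$. The theorem therefore gives the optimal order of the linear rate for a layer of fixed size. In both theorems the hard losses are infinitely differentiable. The term containing $\tau$ remains a lower bound even if the oracle returns the exact value and all derivatives of $f$.

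**Complexity for Quadratic Functions.**

**Theorem 3 (Quadratic complexity).** *Suppose $\kappa,d\ge C$ and $\epsilon\le1/2$, and let the oracle return exact gradients. For every algorithm with write time $\tau$, there is a quadratic with Hessian spectrum in $[\mu,L]$ on which, with probability at least $3/4$, each of the first $c\min\{\tau\sqrt\kappa\log(1/\epsilon),d\}$ iterates has $f(x_t)-f^*>\epsilon(f(0)-f^*)$. For relative error $\epsilon$,*
$$\mathcal T_r=\Theta\Big(\min\Big\{\frac nr\sqrt\kappa\log\frac1\epsilon,\ nm\Big\}\Big).$$

**Discussion.** The hard Hessian is the sample covariance of Gaussian data, so the slowdown occurs on a standard random problem. Even at full rank, the theorem needs only dimension $O(T)$ to rule out $T$ queries, whereas the construction of Shamir (2026) uses dimension of order $T^2$.

The theorem also applies to solvers that multiply the Hessian by Kronecker products $u\otimes v$. Each product is a gradient difference across one rank-one step, and any output can be written in $n$ further steps. For $\kappa,m\ge C$, the optimal number of products is therefore $\Theta(\min\{n\sqrt\kappa\log(1/\epsilon),nm\})$, with no conditioning assumption on the queries.

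## 5 Update Formats and Batch Size

Table 1 combines the theorems with Proposition 1. The sparse upper bounds follow by writing $s$ coordinates per step.

*Table 1: Factor multiplying the noise-free complexity in the regimes of Theorems 1–3. For quadratics, the resulting bound is capped at order $d$.*

| Update format | Factor |
|---|---|
| Rank $r$ | $\Theta(n/r)$ |
| $s$ nonzero entries | $\Theta(d/s)$ |
| $b$ bits, arbitrary encoder and decoder | $\Omega(1+d/b)$ |

Theorem 1 also relates rank to batch size. Suppose each step uses $B$ samples of variance $\sigma_1^2$, so that $\sigma^2=\sigma_1^2/B$, and put $B_*=\sigma_1^2/\epsilon^2$. The optimal number of steps then corresponds to
$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\Big(\frac nrB+B_*\Big)\Big)$$
samples. Rank $r$ at batch size $B$ thus costs as many samples as full rank at batch size $Bn/r$. Low rank is free, up to constants, exactly when $r/n\gtrsim\min\{1,B/B_*\}$.

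## 6 Discussion

We determined the oracle complexity of low-rank updates for three standard classes of losses, in the regimes stated above. There, a better dependence on the rank requires further assumptions on the loss.

The results are worst-case statements. We have not optimized their constants, and they do not give numerical predictions at practical widths. They do not constrain methods that keep low-rank states but take unrestricted steps. The non-convex and PL problems with $L\Delta/\epsilon^2$ or $\kappa$ much larger than $d$ are not settled here.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
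- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- C. Chen, Y. He, P. Li, W. Jia, K. Yuan. Greedy low-rank gradient compression for distributed learning with convergence guarantees. arXiv:2507.08784, 2025.
- M. Dereziński, E. Epperly, R. Meyer. The matrix-vector complexity of $Ax=b$. *COLT*, 2026.
- P. Goldberg, M. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- Y. He, P. Li, Y. Hu, C. Chen, K. Yuan. Subspace optimization for large language models with convergence guarantees. *ICML*, 2025.
- X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.
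- R. Islamov, Y. As, I. Fatkhullin. Safe-EF: Error feedback for nonsmooth constrained optimization. arXiv:2505.06053, 2025.
- S. Masiha, N. Kiyavash, P. Thiran. Sharp first-order lower bounds under $\alpha$-Polyak-Lojasiewicz conditions. arXiv:2606.28278, 2026.
- P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. arXiv:2001.09032, 2020.
- R. Meyer, W. Swartworth, D. Woodruff. Understanding the Kronecker matrix-vector complexity of linear algebra. arXiv:2502.08029, 2025.
- R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
- T. Robert, M. Safaryan, I.-V. Modoranu, D. Alistarh. LDAdam: Adaptive optimization from low-dimensional gradient statistics. *ICLR*, 2025.
- M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. *Comm. Pure Appl. Math.*, 2009.
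- O. Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
- S. Stich, S. P. Karimireddy. The error-feedback framework: SGD with delayed gradients. *JMLR*, 2020.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak-Łojasiewicz functions. *COLT*, 2023.
- J. Zhao, Z. Zhang, B. Chen, Z. Wang, A. Anandkumar, Y. Tian. GaLore: Memory-efficient LLM training by gradient low-rank projection. *ICML*, 2024.

## A Deferred Proofs

We use three standard facts.

- **Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). Any $d$ polynomials of degree at most two in $N\le d$ real variables have at most $(16ed/N)^N$ sign patterns, zeros included.
- **Gaussian comparison** (Gordon, 1988). For a set $\Sigma$ of unit vectors, let $w(\Sigma)=\mathbb E\sup_{u\in\Sigma}\langle g,u\rangle$, with $g$ standard Gaussian. A standard Gaussian matrix $\Gamma$ with $\nu$ rows satisfies
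$$\mathbb E\inf_{u\in\Sigma}\|\Gamma u\|\ge\sqrt{\nu-1}-w(\Sigma),\qquad\mathbb E\sup_{u\in\Sigma}\|\Gamma u\|\le\sqrt\nu+w(\Sigma).$$
- **Gaussian concentration.** A 1-Lipschitz function of a standard Gaussian vector is 1-subgaussian about its mean.

Our hard instances are random. In each case, averaging gives a fixed instance with the claimed failure probability.

### A.1 Key Lemmas

**Proof of Proposition 1.** Consider a union of at most $(e/\alpha)^{\alpha d}$ images of polynomial maps, each of degree at most two in at most $\alpha d$ variables. Any $d$ affine functions have at most
$$(e/\alpha)^{\alpha d}(16e/\alpha)^{\alpha d}\le e^{28\alpha d}\le e^{d/2000}$$
sign patterns on this union, so it is thin. Both $x_t$ and $W_t$ are determined before the answer at $x_t$.

In (a), the span of $x_t,\dots,x_{t+\tau-1}$ lies in $W_t$ plus the span of $\tau-1$ matrices of rank at most $r$. Its elements have the form $w+XY^\top$, where $w\in W_t$ and $X,Y$ have $(\tau-1)r$ columns. This uses at most $\alpha d/2+2m(\tau-1)r\le\alpha d$ variables.

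In (b), the span lies in $W_t$ plus a coordinate subspace of dimension $(\tau-1)s\le\alpha d/2$. There are at most $(e/\alpha)^{\alpha d}$ such subspaces.

In (c), the span is one of at most $2^{b(\tau-1)}\le e^{\alpha d}$ subspaces of dimension at most $\tau\le\alpha d$. ∎

**Lemma 1 (Thin sets miss random directions).** *Let $\mathcal K$ be thin, let $W$ be a subspace of dimension at most $d/100$, and let $\Pi$ project onto $W^\perp$. For $d\ge C$, each of the following holds with probability at least $1-e^{-cd}$.*

- *(i) If $\Gamma$ is a standard Gaussian matrix on $W^\perp$ with more than $\dim W^\perp$ rows, then $\|\Gamma u\|^2\ge\frac d{25}\|u\|^2$ for all $u\in\Pi\mathcal K$.*
- *(ii) If $E$ is a uniformly random subspace of $W^\perp$ of dimension $J\le10^{-4}d$, with projection $\Pi_E$, then $\|\Pi_Eu\|\le\frac45\|u\|$ for all $u\in\Pi\mathcal K$.*

*Proof.* Let $\Sigma$ consist of the normalized nonzero elements of $\Pi\mathcal K$. The coordinates of $\Pi x$ are $d$ linear functions of $x$, so $\Sigma$ has at most $e^{d/2000}$ sign vectors.

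If a unit vector $u$ has sign vector $\varsigma$, then $\langle g,u\rangle\le(\sum_i(\varsigma_ig_i)_+^2)^{1/2}$. The right side is 1-Lipschitz in $g$ and has mean at most $\sqrt{d/2}$. The subgaussian maximal inequality gives
$$w(\Sigma)\le\sqrt{d/2}+\sqrt{d/1000}\le\tfrac34\sqrt d.$$

For (i), comparison gives $\mathbb E\inf_\Sigma\|\Gamma u\|\ge0.24\sqrt d$, and concentration finishes the proof.

For (ii), realize $E$ as the row space of a Gaussian matrix $\Gamma$ on $W^\perp$ with $J$ rows. By comparison and concentration, with the stated probability, $\sup_\Sigma\|\Gamma u\|\le0.77\sqrt d$ and $\sigma_{\min}(\Gamma^\top)\ge0.97\sqrt d$. Now use $\|\Pi_Eu\|\le\|\Gamma u\|/\sigma_{\min}(\Gamma^\top)$. ∎

**The hard function.** Fix a nonincreasing $C^\infty$ function $\varphi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. Define
$$a(t)=(7t+21)\,\varphi(t^2/9),\qquad\psi(t)=t^2\varphi(t^2/2),\qquad\zeta(t)=\varphi(t/2-1).$$
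These functions have the following properties.

- $a\ge0$, $a(t)=7t+21$ on $[-2,2]$, and $a$ vanishes outside $(-3,3)$.
- $0\le\psi(t)\le t^2$, with $\psi(t)=t^2$ on $[-1,1]$ and $\psi=0$ outside $[-2,2]$. Also $|\psi'(t)|\le C|t|$.
- $\zeta$ is nonincreasing, equals $1$ for $t\le3$, and vanishes for $t\ge4$.

Let $v_1,\dots,v_K$ be orthonormal. Write $c_j=\langle v_j,x\rangle$ and $x_\perp=x-\sum_jc_jv_j$, and set
$$y=7\sum_jv_j,\qquad z=\frac{\|x-y\|^2}K,\qquad D=\|x_\perp\|^2+\sum_j\psi(c_j).$$
For a small constant $\beta\le1/16$, define
$$\omega_j=\varphi\Big(\sum_{i<j}\zeta(c_i)\Big),\qquad\gamma=1-\big(1-\varphi(\beta D)\big)\big(1-\varphi(z/2)\big),$$
$$Q=\sum_j\omega_ja(c_j),\qquad A=\sum_ja(c_j)-\gamma Q\ \ge0.$$
For a large constant $R_0\ge20$, put $R=R_0\sqrt K$ and $\chi=\varphi(\|x\|^2/R^2)$. Finally, let
$$h=-\langle y,x\rangle-21K+(1-\varphi(z))A,\qquad F=\tfrac12\|x\|^2+\chi h,\qquad U=\chi(1-\varphi(z))\gamma Q.$$
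The *core* is the closed ball $\{z\le\frac12\}$. It lies in the region $\|x\|^2<R^2/2$, where
$$F=\tfrac12\|x-y\|^2+(1-\varphi(z))A-\tfrac{91}2K.\tag{1}$$

The term $a(c_j)$ cancels the pull of this quadratic along $v_j$, and so hides that direction. The term $-U$ in $F$ removes this mask from the first unfinished direction. Far from $y$, it does so only when $D$ is small.

**Lemma 2 (Properties of $F$).** *There are absolute constants $\beta,R_0,K_0,C_0$ such that the following hold for $K\ge K_0$.*

- *(i) $\|\nabla^2F\|\le C_0$ and $\|\nabla U\|\le C_0$ everywhere.*
- *(ii) $F=\frac12\|x\|^2$ for $\|x\|\ge R$, and $F=\frac12\|x-y\|^2-\frac{91}2K$ on the core. Also $F(0)\le0$, and $F\le C_0K$ for $\|x\|\le R$.*
- *(iii) Outside the core, $F\ge\frac K4-\frac{91}2K$ and $\|\nabla F\|\ge\frac12$.*

*Proof.* If a function $E\ge0$ has $\|\nabla^2E\|\le\ell$, then $\|\nabla E\|^2\le2\ell E$. Hence $\varphi(E)$ has gradient $O(\sqrt\ell)$ and Hessian $O(\ell)$. This applies with $\ell=O(1)$ to $\omega_j$ and $\varphi(\beta D)$, with $\ell=O(1/K)$ to $\varphi(z)$ and $\varphi(z/2)$, and with $\ell=2/R^2$ to $\chi$.

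Call $j$ *active* at $x$ if $\omega_ja(c_j)\ne0$. This requires $c_j<3$ and $c_i>3$ for all $i<j$, so at most one index is active. Each inactive term of $Q$ is at its minimum value zero, and so has zero gradient. At any two points, at most two terms therefore contribute to $\nabla Q$. It follows that $Q$, $\nabla Q$ and $\nabla^2Q$ are $O(1)$, and so is $\nabla U$.

The value, gradient and Hessian of $(1-\varphi(z))A$ are then $O(K)$, $O(\sqrt K)$ and $O(1)$. For $\|x\|\le R$ we have $|h|\le CR\sqrt K$. Therefore
$$\|\nabla(\chi h)\|\le C\sqrt K,\qquad\|\nabla^2(\chi h)\|\le C,$$
with $C$ independent of $R_0$. Choose $R_0$ so that $\|\nabla F\|\ge\|x\|-C\sqrt K\ge1$ whenever $\|x\|^2\ge R^2/2$.

These bounds give (i). Together with (1) and $h(0)=-\gamma(0)Q(0)$, they give (ii). At every point, $F$ is a convex combination of $\frac12\|x\|^2$ and the right side of (1), which gives the value bound in (iii).

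It remains to bound the gradient where (1) holds and $z>\frac12$. Let $\partial_j$ denote the derivative along $v_j$.

*Case 1: $z\le1$ or $D\le8$.* Here $\gamma$ attains its maximum value $1$, so $\nabla\gamma=0$. If every $c_j\ge4$, then $A$ vanishes near $x$ and $\|\nabla F\|=\|x-y\|\ge1$. Otherwise let $j$ be the first index with $c_j<4$. Then $\omega_j=1$. Since $\varphi'$ and $\zeta'$ are nonpositive,
$$\partial_jA=-\sum_{i>j}a(c_i)\,\partial_j\omega_i\le0,\qquad\partial_j(1-\varphi(z))=-\varphi'(z)\frac{2(c_j-7)}K\le0.$$
Thus $\partial_jF\le c_j-7\le-3$.

*Case 2: $z>1$ and $D>8$.* Now $\varphi(z)$ vanishes near $x$. Differentiating $\gamma$ gives
$$-Q\nabla\gamma=t\nabla D+u,\qquad0\le t\le C\beta,\qquad\|u\|\le C/\sqrt K\le\tfrac12.$$
Let $\Lambda$ be the set of inactive indices $l$ with $|c_l|\le2$. Each $l\in\Lambda$ comes after the active index, if there is one, so $\partial_lQ=0$. Since $a'(c_l)=7$, the $v_l$-component of $\nabla F-u$ is $c_l+t\psi'(c_l)$. For small $\beta$, its magnitude is at least $|c_l|/2$. The component orthogonal to all $v_j$ is $(1+2t)x_\perp$. The active index contributes at most $4$ to $D$, so
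$$\|\nabla F-u\|^2\ge\|x_\perp\|^2+\tfrac14\sum_{l\in\Lambda}c_l^2\ge\frac{D-4}4\ge1.$$
Hence $\|\nabla F\|\ge\frac12$. ∎

**The oracle.** Let $G=F+U$ and $p\in(0,1]$. At each query, the *$p$-oracle* draws an independent $\xi\sim\mathrm{Bernoulli}(p)$. It returns $\xi$ together with the value and all derivatives of $G$. If $\xi=1$, it also returns those of $U$. Its answer determines the stochastic gradient
$$\nabla G-\frac\xi p\nabla U,\tag{2}$$
which has mean $\nabla F$ and variance at most $C_0^2(1/p-1)$. For $p=1$, its answer determines all derivatives of $F$.

**Lemma 3 (The core is hard to reach).** *There is an absolute constant $c_0>0$ with the following property. Suppose $K\ge C$ and $K\log(d+1/p)\le c_0d$, and let $(v_j)$ be a uniformly random orthonormal frame. Give the $p$-oracle to an algorithm with write time $\tau$. With probability at least $0.98$, none of its first $T=\lfloor c_0K\max\{\tau,1/p\}\rfloor$ queries lies in the core.*

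*The starting point may be arbitrary, and the thin sets need only contain the queries, not their span.*

*Proof.* The following objects depend only on $v_1,\dots,v_j$:
$$D_j=\|x\|^2+\sum_{l\le j}\big(\psi(c_l)-c_l^2\big),\qquad Z_j=\{x:\ \beta D_j\le1,\ c_l\ge3\text{ for all }l\le j\},$$
$$G_j=\tfrac12\|x\|^2+\chi\sum_{l\le j}\big(a(c_l)-7c_l-21\big),\qquad U_j=\chi\,\varphi(\beta D_j)\sum_{l\le j}\omega_la(c_l).$$

For $j\le K/4$, call $x$ *$j$-blind* if $\|x\|>R$, or if $|c_l|<1$ for all $l>j$. Such a point lies outside the core, and in a neighborhood of it,
$$G=G_j=G_{j+1},\qquad U=U_{j+1},\qquad\text{and }U=U_j\text{ if }x\notin Z_j.\tag{3}$$
To see this, note that $\chi$ vanishes near $x$ if $\|x\|>R$. Otherwise $z\ge27$. Near $x$ we then have $D=D_j=D_{j+1}$, $a(c_l)=7c_l+21$ for $l>j$, and $\omega_l=0$ for $l>j+1$. Finally, $\varphi(\beta D_j)\omega_{j+1}$ vanishes outside the closed set $Z_j$.

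We simulate the oracle with a counter $j$, initially zero. At a query $x$, raise the counter by one if $\xi=1$ and $x\in Z_j$. Then answer with $G_j,U_j$ in place of $G,U$, using the updated counter. Stop if the counter exceeds $K/4$. By (3), the simulated and real runs agree as long as the simulation has not stopped and each query is blind for the counter value that precedes it.

In the simulation, the event that the counter equals $j$ before a given query depends only on the seed, the coins and $v_1,\dots,v_j$. On that event, so does the history. Conditionally on these data, the remaining vectors form a uniform frame in $W^\perp$, where $W=\operatorname{span}(v_1,\dots,v_j)$.

*All queries are blind.* For $\|x\|\le R$ and $l>j$, concentration on the sphere gives
$$\Pr(|c_l|\ge1)\le2e^{-(d-K)/(2R^2)}.$$
We have $R^2=R_0^2K$ and $\log(TK)\le C\log(d+1/p)$. For small $c_0$, a union bound over queries and indices shows that all queries are blind, except with probability $1/200$.

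*The counter stays small when $1/p\ge\tau$.* It is at most the number of coins equal to one. This number has mean $Tp\le c_0K$, so for $c_0\le1/800$ it exceeds $K/4$ with probability at most $1/200$.

*The counter stays small when $\tau>1/p$.* Put $J=\lceil1/\beta\rceil$ and split the run into windows of $\tau$ queries. Consider a window that starts with counter $j$. Its thin set $\mathcal K$ is already determined. For the counter to pass $j+J$ within the window, some $x\in\mathcal K$ must lie in $Z_{j+J}$.

Let $u$ be the projection of such an $x$ onto $W^\perp$, and let $E=\operatorname{span}(v_{j+1},\dots,v_{j+J})$. Then
$$\|\Pi_Eu\|^2\ge9J,\qquad\|u-\Pi_Eu\|^2\le D_{j+J}\le J.$$
Thus $u\ne0$ and $\|\Pi_Eu\|^2\ge0.9\|u\|^2$. By Lemma 1(ii), such a point exists with probability at most $e^{-cd}$.

There are at most $c_0K+1$ windows. Except with probability $1/200$, the counter therefore stays at most $J(c_0K+1)\le K/4$. In both cases the real run agrees with the simulation and avoids the core with probability at least $0.99$. ∎

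### A.2 Non-convex Analysis

**Proof of Theorem 1.** For $\eta>0$, rescale $F$ to
$$f(x)=\frac{C_0\eta^2}L\,F\Big(\frac{Lx}{C_0\eta}\Big).\tag{4}$$
This function is $L$-smooth. Gradients are multiplied by $\eta$ and gaps by $C_0\eta^2/L$. Affine changes of variables preserve thinness.

Take
$$\eta=4\epsilon,\qquad\frac1p=1+\frac{\sigma^2}{C_0^2\eta^2},\qquad K=\Big\lfloor c_1\frac{L\Delta}{\epsilon^2}\Big\rfloor.$$
For small $c_1$, the initial gap is at most $\Delta$ and the hypotheses of Lemma 3 hold. The rescaled oracle (2) satisfies Assumption 2. Outside the rescaled core, $\|\nabla f\|\ge2\epsilon$. Lemma 3 now gives the lower bound. For rank-$r$ algorithms, Proposition 1 gives $\tau\ge cn/r$.

For the upper bound, smoothness shows that Algorithm 1 satisfies
$$\mathbb Ef(\theta_{k+1})\le\mathbb Ef(\theta_k)-\frac{\mathbb E\|\nabla f(\theta_k)\|^2}{2L}+\frac{\sigma^2}{2LB_k}.\tag{5}$$
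Take $N=\lceil12L\Delta/\epsilon^2\rceil$ and $B_k=1+\lfloor6\sigma^2/\epsilon^2\rfloor$, and stop at a uniformly random $k<N$. Summing (5) gives $\mathbb E\|\nabla f(\theta_k)\|^2\le\epsilon^2/3$. Markov's inequality completes the proof. ∎

### A.3 Analysis Under PL Condition

**Proof of Theorem 2.**

*Nesting.* Let $F_1,\dots,F_I$ be independent copies of $F$, with core centers $y_1,\dots,y_I$. Put
$$\lambda=\frac{\sqrt{K/2}}R,\qquad o_0=0,\qquad o_i=o_{i-1}+\lambda^{i-1}y_i.$$
The ratio $\lambda$ is an absolute constant smaller than $1/2$. The closed balls $\mathbb B_i$ with center $o_i$ and radius $\lambda^iR$ are nested. With $x^{(i)}=(x-o_{i-1})/\lambda^{i-1}$, define
$$\Phi(x)=\tfrac12\|x\|^2+\sum_{i=1}^I\lambda^{2(i-1)}\Big(F_i(x^{(i)})-\tfrac12\|x^{(i)}\|^2\Big).$$
The $i$-th summand is $C^\infty$ and supported in $\mathbb B_{i-1}$, and its core is $\mathbb B_i$. By Lemma 2(ii) and induction, on $\mathbb B_{i-1}\setminus\mathbb B_i$ we have
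$$\Phi(x)-\Phi(o_I)=\lambda^{2(i-1)}\Big(F_i(x^{(i)})+\tfrac{91}2K\sum_{l=0}^{I-i}\lambda^{2l}\Big).$$
On this shell, Lemma 2 gives
$$\tfrac14\lambda^{2(i-1)}K\le\Phi-\Phi(o_I)\le C\lambda^{2(i-1)}K,\qquad\|\nabla\Phi\|\ge\tfrac12\lambda^{i-1}.$$
On $\mathbb B_I$, $\Phi-\Phi(o_I)=\frac12\|x-o_I\|^2$. Outside $\mathbb B_0$, $\nabla\Phi=x$ and $K/4\le\Phi-\Phi(o_I)\le\frac12\|x\|^2+91K\le\|x\|^2$. Hence $\Phi^*=\Phi(o_I)$, and
$$\|\nabla^2\Phi\|\le C_0,\qquad\Phi-\Phi^*\le CK\|\nabla\Phi\|^2,\qquad\Phi(0)-\Phi^*\le91K.$$

Rescale $\Phi$ as in (4), with $K=\lfloor c_1\kappa\rfloor$ and with $\eta$ defined by $91KC_0\eta^2/L=\Delta$. For small $c_1$, Assumptions 1 and 3 hold. Let $I$ be the largest integer with $\lambda^{2(I-1)}\Delta\ge400\epsilon$. Then $I\ge c\log(\Delta/\epsilon)$, and the gap outside the rescaled $\mathbb B_I$ is at least $\lambda^{2(I-1)}\Delta/364>\epsilon$.

*The noise-free term.* Use the exact oracle, and let $t_i$ be the time of the first query in $\mathbb B_i$, so that $t_0=0$. Condition on the seed and on $F_1,\dots,F_{i-1}$. These determine $t_{i-1}$ and the run up to that query, because all later summands are supported in $\mathbb B_{i-1}$.

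If $t_{i-1}$ is finite, view the continuation in the coordinates $x^{(i)}$. Until it enters $\mathbb B_i$, its answers can be computed from the $1$-oracle for $F_i$. Its queries lie in affine images of thin sets, which are thin. By Lemma 3,
$$\Pr\big(t_{i-1}<\infty\ \text{ and }\ t_i-t_{i-1}<\lfloor c_0K\tau\rfloor\big)\le0.02.$$
By Markov's inequality, with probability at least $0.96$ this event occurs for fewer than $I/2$ indices. In that case $t_I\ge c\,\tau\kappa\log(\Delta/\epsilon)$.

*The noise term.* Use the same construction with $I=1$ and with $400\epsilon\le\Delta$ in place of $\Delta$. Then $\eta^2=\Theta(\mu\epsilon)$. Use the oracle (2) with $1/p=1+\sigma^2/(C_0\eta)^2$. Lemma 3 gives the lower bound $c\kappa\sigma^2/(\mu\epsilon)$. The larger of the two lower bounds is at least half their sum.

*The upper bound.* Set
$$N=\Big\lceil2\kappa\log\frac{3\Delta}\epsilon\Big\rceil,\qquad u_k=\frac\epsilon3\Big(1-\frac1{2\kappa}\Big)^{k-N},\qquad B_k=1+\Big\lfloor\frac{\sigma^2}{\mu u_k}\Big\rfloor.$$
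Then $u_0\ge\Delta$. If $\mathbb Ef(\theta_k)-f^*\le u_k$, then (5) and Assumption 3 give
$$\mathbb Ef(\theta_{k+1})-f^*\le\Big(1-\frac1\kappa\Big)u_k+\frac{u_k}{2\kappa}=u_{k+1}.$$
The expected final gap is therefore at most $\epsilon/3$, and $\sum_{k<N}B_k\le N+6\kappa\sigma^2/(\mu\epsilon)$. Markov's inequality completes the proof. ∎

### A.4 Analysis for Quadratics

Let $H=\Gamma^\top\Gamma$, where $\Gamma$ is a standard Gaussian $(d+q)\times d$ matrix and $q\ge1$. For a subspace $W$, define the Schur complement $S$ on $W^\perp$ by
$$\langle u,Su\rangle=\min_{w\in W}\langle u+w,H(u+w)\rangle.$$
The next lemma is the rectangular form of an observation of Braverman et al. (2020).

**Lemma 4.** *After a fixed number of adaptive products with $H$, let $W$ be the span of the queries and $d'=\dim W^\perp$. Given the history, $S$ has the law of $\tilde\Gamma^\top\tilde\Gamma$ for a standard Gaussian $(d'+q)\times d'$ matrix $\tilde\Gamma$.*

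*Proof.* We use induction on the queries. A query in $W$ reveals nothing. For any other query, let $v$ be its normalized component in $W^\perp$. The block of $H$ on $W^\perp$ equals $S$ plus a known matrix, so the new information is exactly $Sv$.

In an orthonormal basis that starts with $v$, write $\tilde\Gamma=(g,\Gamma_2)$, and let $\Pi_g$ project onto $g$. The vector $Sv$ is determined by $(g,\Pi_g\Gamma_2)$. The new Schur complement is $\Gamma_2^\top(\mathrm{Id}-\Pi_g)\Gamma_2$. Given $(g,\Pi_g\Gamma_2)$, it has the stated law with $d'-1$ in place of $d'$. ∎

**Proof of Theorem 3.** Take $f(x)=\frac12\langle x,Hx\rangle-\langle e_1,x\rangle$ and $q=\lceil C_1d/\sqrt\kappa\rceil$. For large $\kappa$ and $d$, we have $q+1\le d/100$.

*Conditioning.* Rudelson and Vershynin (2009) show that, for all $t>0$,
$$\Pr\Big(\sigma_{\min}(\Gamma)\le t\big(\sqrt{d+q}-\sqrt{d-1}\big)\Big)\le(Ct)^{q+1}+e^{-cd}.$$
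Together with Gaussian comparison and concentration, this puts the spectrum of $H$ in $[cq^2/d,\,9d]$ with probability at least $0.95$. For large $C_1$, multiplying $f$ by $L/(9d)$ then puts the spectrum in $[\mu,L]$. This does not change relative errors.

*Progress in one window.* Consider $T\le d/100$ queries, covered by $N=\lceil T/\tau\rceil$ windows of length $\tau$. Let $V_i$ be the span of the queries in the first $i$ windows, and put $\delta_i=\min_{V_i}f-f^*$. Then $\delta_0=f(0)-f^*$, and each of the $T$ queries has gap at least $\delta_N$.

Fix $i<N$ and condition on the first $i$ windows. This determines $W=V_i$, the minimizer $\bar x$ of $f$ on $W$, its gradient $g\in W^\perp$, and the thin set $\mathcal K$ of the next window. For $u\in W^\perp$,
$$\min_{w\in W}f(u+w)=f(\bar x)+\langle g,u\rangle+\tfrac12\langle u,Su\rangle.\tag{6}$$
Minimizing over all $u$ gives
$$\delta_i=\tfrac12\langle g,S^{-1}g\rangle=\frac{\|g\|^2}{2Y_i},\qquad Y_i=\frac1{\langle v,S^{-1}v\rangle},$$
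where $v$ is the direction of $g$, chosen arbitrarily if $g=0$. By Lemma 4, $Y_i$ is chi-squared with $q+1$ degrees of freedom (Muirhead, 1982, Theorem 3.2.12).

Every point of $V_{i+1}$ projects into $\Pi\mathcal K$, where $\Pi$ projects onto $W^\perp$. By Lemmas 4 and 1(i), except with probability $e^{-cd}$, we have $\langle u,Su\rangle\ge\frac d{25}\|u\|^2$ on this whole set. Equation (6) then gives
$$\delta_i-\delta_{i+1}\le\frac{25\|g\|^2}{2d}=\frac{25Y_i}d\,\delta_i.$$
Also $Y_i\le d/50$, except with probability $e^{-cd}$. On these events, $\delta_{i+1}\ge e^{-50Y_i/d}\delta_i$.

*Combining the windows.* By Markov's inequality, $\sum_{i<N}Y_i\le10N(q+1)$ with probability at least $0.9$. With probability at least $3/4$, the spectrum is therefore admissible and
$$\delta_N\ge\delta_0\exp\Big(-\frac{500N(q+1)}d\Big)\ge\delta_0\exp\Big(-\frac{CN}k\Big),\qquad k=\min\{\sqrt\kappa,d\}.$$
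If $T\le c_2\min\{\tau\sqrt\kappa\log(1/\epsilon),d\}$, then $N\le1+2c_2k\log(1/\epsilon)$. For small $c_2$ and large $k$, this gives $\delta_N>\epsilon\delta_0$.

*The upper bound.* Nesterov's accelerated method reaches relative error $\epsilon$ with $O(\sqrt\kappa\log(1/\epsilon))$ gradients. Each of its query points, and its output, can be reached in $\lceil n/r\rceil$ steps of rank $r$. Alternatively, $d$ single-entry steps reveal the Hessian, after which the minimizer can be written in $\lceil n/r\rceil$ steps. ∎
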